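# Can Stochastic Exogenous Block MDPs Be Learned with a Horizon-Independent Exponent?

Claude

*Autonomous unpublished manuscript*

## Abstract

The exogenous block MDP models control from rich observations in which a small controllable state is mixed with temporally correlated noise. Sample-efficient algorithms are known for nearly deterministic latent dynamics, for factored observations, and for simulators that can be reset. For stochastic dynamics and ordinary online interaction, the best general guarantee we know of is that of importance sampling, $A^H$ episodes for $A$ actions and horizon $H$. We show that the horizon does not belong in the exponent of any other parameter. Suppose that each layer has $S$ latent states and that each reachable state can be reached with probability at least $\eta$. Then

$$\Big(\frac{SAH}{\eta\varepsilon}\Big)^{O(1)}\exp\big(O(\sqrt{H\ln H\ln A})\big)\,\ln(2|\Phi|)$$

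episodes suffice to find an $\varepsilon$-optimal policy, given only a class $\Phi$ containing the true decoder. The latent dynamics and the noise are otherwise arbitrary. The bound is at most $H^{O(H)}$ times a polynomial of absolute degree. The proof uses an information objective whose maximizers must agree across all decoders that the data cannot separate. The result is statistical, and it does not reach polynomial dependence on $H$.

## 1 Introduction

An agent that acts from camera images sees a great deal that it cannot influence. A warehouse robot has few positions that matter for its task, but its images also contain people, screens and shadows, each with dynamics of its own. The exogenous block MDP (Ex-BMDP) of Efroni et al. [1] formalizes this situation. Observations are generated from a small *endogenous* state, which responds to actions, and a very large *exogenous* process, which does not. The learner is given a class of decoders, one of which recovers the endogenous state. It should find a good policy from a number of episodes that does not depend on the size of the exogenous process.

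When the endogenous dynamics are stochastic, it is not known how to do this efficiently without resets or further structure [1–4]. The difficulty is circular. Exploring a stochastic system requires a policy that reacts to observations. A policy that reacts through a wrong decoder correlates the endogenous state with the noise. Data collected under that correlation can then mislead the choice of decoder. Uniformly random actions avoid the problem at a cost of $A^H$ episodes, a polynomial whose degree is the horizon.

In this paper we show that the degree can be made an absolute constant, under the reachability condition commonly used for block MDPs. We assign to each candidate model a soft policy for reaching each latent state. Together these policies maximize a measure of the information that actions carry about a later observation, and the noise cannot increase that measure. The objective is concave, so policies that disagreed could be mixed to exceed its maximum. It follows that candidates which no experiment separates have nearly the same soft policies. A learner can therefore explore correctly without knowing which candidate is true.

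## 2 Related Work

We first review guarantees for Ex-BMDPs. We then turn to information objectives for control, and to the standard tools used in our proof.

**Learning with exogenous noise.** Efroni et al. [1] give a polynomial guarantee for nearly deterministic endogenous dynamics, where open-loop action sequences are enough to explore. Lamb et al. [5] and Levine et al. [6, 7] also work with deterministic dynamics. Stochastic dynamics have been handled when the endogenous state is a subset of the observed coordinates [2], under Bellman completeness [3], and with a simulator that can return to earlier observations [4]. These three results are the closest to ours. They are polynomial in $H$, but each uses structure or access that we do not have.

**Block MDPs and reachability.** Without exogenous noise, block MDPs can be learned from polynomially many episodes. Du et al. [8] and Misra et al. [9] assume a lower bound on the probability of reaching each latent state, and we adopt this assumption. Mhammedi et al. [10] remove it using multi-step inverse models. These analyses rely on the law of an observation given its latent state being the same under all policies, which fails in an Ex-BMDP.

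**Information objectives for control.** Empowerment is the capacity of the channel from actions to a later observation [11]. Bastankhah et al. [12] show that it is unchanged by features irrelevant to control. Our objective is a multi-step form of Sibson's information [13] and has the same invariance. What we add is a stability argument that turns this invariance into a bound on the number of episodes.

**Tools.** The last step of our argument is a form of policy search by dynamic programming [14], analyzed through the performance difference identity [15]. We obtain a learner from a structural statement by the information accounting of Russo and Van Roy [16] and the minimax argument of [17, 18].

## 3 Online Learning with Exogenous Noise

This section defines the model and the property of a posterior distribution that drives the analysis.

### 3.1 Preliminaries

**Exogenous block MDPs.** An episode has layers $0,\dots,H$. Each layer has latent states $[S]$ and actions $[A]$, with $A,H\ge2$. The first state is $s_0=1$, and a random start can be modeled by one extra layer. Transitions follow $s_{t+1}\sim T_t(\cdot\mid s_t,a_t)$.

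Observations lie in a finite set $\mathcal X$, whose size never enters our bounds, and they include their layer index. The *noise* is a random tuple $\xi=(\xi_0,\dots,\xi_H)$ of maps $\xi_t:[S]\to\mathcal X$. It has an arbitrary joint law and is drawn independently at the start of each episode. The agent observes $x_t=\xi_t(s_t)$. The model of [1] is a special case: draw its exogenous Markov chain in advance, and then draw one emission for each layer and latent state.

The learner is given a finite class $\Phi$ of maps $\mathcal X\to[S]$. Some $\phi\in\Phi$ satisfies $\phi(\xi_t(s))=s$ almost surely, for every state $s$ reachable at layer $t$.

**Rewards.** Mean rewards are $r_t(s_t,a_t)\in[0,1]$. The learner sees only a final payoff $Y\in\{0,1\}$ with conditional mean $\frac1H\sum_{t<H}r_t(s_t,a_t)$. Such a payoff can be simulated from per-step rewards. The value of a policy is $J(\pi)=\mathbb E^\pi Y$. Given $\xi$, the process is the latent MDP, so an optimal latent policy attains the optimal value $J^*$.

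**Definition 1.** A model is **$\eta$-reachable** if $\max_\pi\Pr^\pi(s_t=s)\in\{0\}\cup[\eta,1]$ for all $t$ and $s$.

This condition does not make random exploration effective. A deterministic combination lock satisfies it with $\eta=1$.

**Paths.** A path is a sequence $\tau=(x_t,a_t,\dots,a_{b-1},x_b)$. We identify a policy $\sigma$, possibly history dependent, with the function $\sigma(\tau)$ giving the probability that it chooses the actions of $\tau$ along the observations of $\tau$. Convex combinations and concatenations of policies are policies. The uniform policy is $u(\tau)=A^{-(b-t)}$.

For a path starting at layer $0$, let $P(\tau)$ be the probability of its observations when its actions are forced. The law of the path under $\sigma$ is then $\sigma(\tau)P(\tau)$. We write $P(\tau\mid s,\xi)$ for the same quantity when the noise is $\xi$ and the path starts in latent state $s$.

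### 3.2 Ambiguous Ensembles

An *ensemble* is a finitely supported distribution over an index $j$, with an $\eta$-reachable model $P_j$ for each $j$. Model $j$ has decoder $\phi_j$, dynamics $T_j$, rewards $r_j$ and its own noise law. We put $\bar P=\mathbb E_jP_j$.

**Definition 2.** An ensemble is **$\delta$-ambiguous** if every policy $\sigma$ satisfies

$$\mathbb E_j\sum_\tau\sigma(\tau)\,|P_j(\tau)-\bar P(\tau)|\le\delta,$$

where $\tau$ ranges over complete episodes, payoff included.

The policy here does not depend on $j$. Ambiguity says nothing directly about running the optimal policy of model $j$ in model $j$. It does give the following *transfer rule*, for complete episodes and for their prefixes. If $|f_j|\le W\sigma$ for all $j$ and a single policy $\sigma$, then

$$\Big|\,\mathbb E_j\sum_\tau\big(P_j(\tau)-\bar P(\tau)\big)f_j(\tau)\Big|\le W\delta.\tag{1}$$

## 4 An Information Objective for Exploration

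Fix $\alpha\in(0,1/2]$ and layers $t\le b$. Suppose that a policy $\sigma^x$ is chosen for every possible final observation $x$. We consider the objective

$$\sum_\tau P(\tau\mid s,\xi)\;u(\tau)^\alpha\,\sigma^{x_b}(\tau)^{1-\alpha}.\tag{2}$$

Each policy is credited for the paths that end at its own observation, and the exponent rewards it for staying random. For a single step, the logarithm of the maximum is $1-\alpha$ times Sibson's information of order $1/\alpha$ between a uniform action and the next observation.

**Soft goal policies.** For a goal $g\in[S]$ at layer $b$, set $V^{b,b}(s,g)=\mathbf 1\{s=g\}$. For $t<b$, define

$$Q^{t,b}(s,a,g)=\sum_{s'}T_t(s'\mid s,a)V^{t+1,b}(s',g),\qquad V^{t,b}(s,g)=\Big(\frac1A\sum_aQ^{t,b}(s,a,g)^{1/\alpha}\Big)^{\alpha}.$$

The policy $\pi^g$ plays $a$ at $(t,s)$ with probability proportional to $Q^{t,b}(s,a,g)^{1/\alpha}$. It plays uniformly if these values all vanish. A subscript $j$ means that these objects are computed from $T_j$ and act on observations through $\phi_j$.

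**Path weights.** Model $j$ assigns to a path from layer $t$ to layer $b$ the weight

$$\lambda_j^{t,b}(\tau)=u(\tau)^\alpha\,\pi_j^{\phi_j(x_b)}(\tau)^{1-\alpha}.$$

Lemma 1 shows that these weights maximize (2) in model $j$. It also shows that they put mass exactly $V_j^{t,b}(s,g)$ on each goal, whatever the noise. Weighting by $\lambda_j$ therefore leaves the latent state independent of the noise.

**Why the policies must be soft.** Take two actions, and let the observation list many copies of a small state, with decoder $j$ reading copy $j$. A copy shows the last action and either a binary pointer or nothing. Playing the pointer produces a new random pointer, and playing the other action produces nothing. From nothing, a pointer appears with probability $1/2$.

All copies but the true one can be generated from noise. Give each copy independent fair bits $\kappa_t$, and let it show pointer $\kappa_t$ exactly when $a_{t-1}=\kappa_{t-1}$. The resulting models have identical observation laws. Before the last step, following one's own pointers is an optimal way to reach every goal. Yet different decoders then choose almost unrelated action sequences. The soft policies are uniform on those steps, so they agree.

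## 5 Sample Complexity Analysis

We show that this agreement holds in every sufficiently ambiguous ensemble. We then use it for control and derive the sample bound. Throughout, $\varepsilon\in(0,1)$ and $\Gamma=\sqrt{H\ln H\ln A}$.

### 5.1 Agreement of Soft Policies

Define the *common weight* of a path from layer $0$ to layer $b$ by

$$\bar\lambda^b(\tau)=u(\tau)^\alpha\Big(\mathbb E_j\,\pi_j^{\phi_j(x_b)}(\tau)\Big)^{1-\alpha}.$$

It does not depend on which model is true. Appendix A.1 fixes $\alpha$, an error level $F$ and a tolerance $\delta$, with

$$1/\delta\le\big(SAH/(\eta\varepsilon)\big)^{O(1)}e^{O(\Gamma)}.\tag{3}$$

**Proposition 1.** *In a $\delta$-ambiguous ensemble, every layer $b$ satisfies*

$$\mathbb E_j\sum_\tau P_j(\tau)\,\big|\lambda_j^{0,b}(\tau)-\bar\lambda^b(\tau)\big|\le10S\sqrt{F/\alpha}.$$

*Proof (sketch).* Call a path hidden for $j$ if its weight is far larger than its probability under a mixture of all the soft policies. The transfer rule applies to the other paths. We bound the hidden mass by working backward from layer $b$, in blocks of $k$ steps.

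Adding a block can multiply the required ratio by $A^k$. Concavity lets us reduce it again. If a path has much more weight under $j$ than under the mixture, mixing multiplies its contribution to (2) by at least $H+1$. The objective cannot exceed its maximum, so this gain must be offset by mass that was already hidden. Hidden mass therefore grows by a factor of only $1+1/H$ per block.

The argument needs a starting state that is independent of the noise. We obtain one from the soft policies for earlier goals, by induction on $b$. Their errors accumulate to a factor $4^{H/k}$, which we balance against $A^k$. The full proof is in Appendix A.2. ∎

### 5.2 From Agreement to Control

Agreement gives one distribution over histories that is nearly independent of the noise in most of the models. Each model can recover the state distribution of its own optimal policy by reweighting only the last observation. This allows a single policy to compete with all of them.

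**Proposition 2.** *In a $\delta$-ambiguous ensemble there is a deterministic policy $\hat\pi:\mathcal X\to[A]$ with $\mathbb E_j[J_j^*-J_j(\hat\pi)]\le\varepsilon$.*

*Proof (sketch).* Work backward in time. At each observation, choose the action with the largest payoff under $\bar P$ when histories are weighted by $\bar\lambda^t$. Reweighting by a function of that observation does not change the best action. By Proposition 1, the choice is thus nearly as good as the optimal action of model $j$ on that model's optimal state distribution, on average over $j$. See Appendix A.3. ∎

### 5.3 The Sample Bound

A Bayesian learner now always makes progress. Either its posterior is ambiguous and Proposition 2 applies, or some policy reveals information about the decoder and the latent model.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $S,A,H,\Phi,\eta,\varepsilon$, some online learner uses at most*

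$$\Big(\frac{SAH}{\eta\varepsilon}\Big)^{c}\exp\big(c\sqrt{H\ln H\ln A}\big)\,\ln(2|\Phi|)$$

*episodes and returns a policy $\hat\pi$ with $J^*-\mathbb E\,J(\hat\pi)\le\varepsilon$ in every $\eta$-reachable Ex-BMDP whose decoder lies in $\Phi$.*

The proof is in Appendix A.4. Write $N=SAH/(\eta\varepsilon)$. The theorem has three consequences.

- Since $\Gamma\le\ln A+H\ln H$, the bound is at most $H^{cH}N^{2c}\ln(2|\Phi|)$. The degree of the polynomial is the same for every horizon.
- For a fixed action set, the dependence on the horizon is $\exp(O(\sqrt{H\ln H}))$, which is subexponential.
- The bound is polynomial in $N$ whenever $H\ln H\ln A=O(\ln^2N)$. Importance sampling is polynomial only when $H\ln A=O(\ln N)$.

## 6 Discussion

We have shown that reachable Ex-BMDPs with arbitrary stochastic dynamics can be learned online with a sample bound whose degree does not grow with the horizon. The learner uses no resets, no model of the noise and no completeness assumption. It also never has to identify the decoder, since decoders that cannot be told apart prescribe nearly the same exploration.

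The result falls short of a polynomial guarantee for all Ex-BMDPs in two ways. First, the factor $e^{O(\Gamma)}$ remains, and we have no lower bound suggesting that it is needed. It comes mainly from the choice of $\alpha$. Softer policies are more stable, but they can lose a factor $A^{\alpha H}$ in reaching their goals. Second, we use reachability to keep the weights in the induction bounded. Without it, a rare state that leads to many goals can have its weight multiplied at every stage. In addition, our learner comes from a minimax argument and is not computationally efficient. Whether the objective (2) can be optimized through a regression oracle is a natural next question.

## References

[1] Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2021.

[2] Y. Efroni, D. J. Foster, D. Misra, A. Krishnamurthy, J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. COLT, 2022.

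[3] T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[4] Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.

[5] A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229, 2022.

[6] A. Levine, P. Stone, A. Zhang. Multistep inverse is not all you need. arXiv:2403.11940, 2024.

[7] A. Levine, P. Stone, A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016, 2024.

[8] S. S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.

[9] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.

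[10] Z. Mhammedi, D. J. Foster, A. Rakhlin. Representation learning with multi-step inverse kinematics: An efficient and optimal approach to rich-observation RL. ICML, 2023.

[11] A. S. Klyubin, D. Polani, C. L. Nehaniv. Empowerment: A universal agent-centric measure of control. IEEE Congress on Evolutionary Computation, 2005.

[12] M. Bastankhah, S. Broderick, B. Eysenbach. Learning to perceive the world through control: Empowerment-based representation learning. arXiv:2605.30656, 2026.

[13] R. Sibson. Information radius. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 1969.

[14] J. A. Bagnell, S. Kakade, A. Y. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.

[15] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

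[17] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.

[18] D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

## A Appendix

### A.1 Parameters and Basic Lemmas

Set

$$\alpha=\min\Big\{\frac12,\sqrt{\frac{\ln H}{H\ln A}}\Big\},\qquad k=\Big\lceil\sqrt{H/\ln A}\,\Big\rceil,\qquad v=\eta A^{-\alpha H},\qquad R=(2H+2)^{1/\alpha},$$

$$F=\alpha\Big(\frac{\varepsilon v}{11HS}\Big)^2,\qquad\theta=\frac{F}{4^{\lceil H/k\rceil+1}S},$$

$$B_0=\frac1v,\qquad W_0=\frac{4RSB_0}\theta,\qquad B_1=\frac{W_0}{v^2},\qquad W_1=\frac{4RSB_1}\theta,\qquad\delta=\frac{\theta S}{2A^kB_1W_1}.$$

We have $A^{\alpha H}\le e^\Gamma$, $R\le H^6e^{3\Gamma}$, $A^k\le Ae^{\sqrt{H\ln A}}$ and $H/k\le\sqrt{H\ln A}$. These bounds give (3).

Every use of (1) below has $W\le2A^kB_1W_1$. Each transfer therefore costs at most $\theta S\le F$.

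The first lemma identifies the maximum of the objective. We abbreviate $V_j^b(g)=V_j^{0,b}(1,g)$.

**Lemma 1.** *Fix $j$, layers $t\le b$, a state $s$ reachable at layer $t$, a goal $g$, and a noise value $\xi$ in the support of model $j$. For every family of policies $(\sigma^x)_{x\in\mathcal X}$,*

$$\sum_{\tau:\,\phi_j(x_b)=g}P_j(\tau\mid s,\xi)\,u(\tau)^\alpha\sigma^{x_b}(\tau)^{1-\alpha}\;\le\;V_j^{t,b}(s,g)\;=\sum_{\tau:\,\phi_j(x_b)=g}P_j(\tau\mid s,\xi)\,\lambda_j^{t,b}(\tau).$$

*Moreover $V_j^{t,b}\le1$, and $V_j^b(g)\ge v$ if $g$ is reachable at layer $b$.*

*Proof.* Every path that contributes to these sums ends at $x_b=\xi_b(g)$. So only the single policy $\sigma^{\xi_b(g)}$ appears on the left. For a distribution $p$ on actions and numbers $Q_a\ge0$, Hölder's inequality gives

$$\sum_aA^{-\alpha}p_a^{1-\alpha}Q_a\le\Big(\frac1A\sum_aQ_a^{1/\alpha}\Big)^\alpha,\tag{4}$$

with equality when $p_a\propto Q_a^{1/\alpha}$. Applying (4) at every history, backward from layer $b$, proves both the inequality and the equality.

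The right side of (4) lies between $A^{-\alpha}\max_aQ_a$ and $\max_aQ_a$. By induction, $V_j^{t,b}(s,g)$ lies between $A^{-\alpha(b-t)}$ and $1$ times the largest probability of reaching $g$ from $s$. This gives the last two claims. ∎

The second lemma measures the gain from mixing policies.

**Lemma 2.** *Fix numbers $u>0$, $w_j>0$ and $\pi_j\ge0$. Put $\sigma=\mathbb E_j[w_j\pi_j]/\mathbb E_j[w_j]$, $\lambda_j=u^\alpha\pi_j^{1-\alpha}$ and $\bar\lambda=u^\alpha\sigma^{1-\alpha}$. There are numbers $\ell_j\ge\lambda_j$ such that*

1. $\mathbb E_j[w_j\ell_j]=\mathbb E_j[w_j]\,\bar\lambda$;
2. $\ell_j-\lambda_j\ge H\lambda_j$ *whenever* $\lambda_j>R\bar\lambda$;
3. $(\bar\lambda-\lambda_j)_+^2\le\frac4\alpha\,\bar\lambda\,(\ell_j-\lambda_j)$.

*Proof.* If $\sigma=0$, every $\lambda_j$ vanishes and we take $\ell_j=0$. Otherwise let $\rho_j=\pi_j/\sigma$, so that $\lambda_j=\bar\lambda\rho_j^{1-\alpha}$. Set $\ell_j=\bar\lambda\,(\alpha+(1-\alpha)\rho_j)$. Concavity of $\rho^{1-\alpha}$ gives $\ell_j\ge\lambda_j$. Part 1 follows from $\mathbb E_j[w_j\rho_j]=\mathbb E_j[w_j]$.

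If $\lambda_j>R\bar\lambda$, then $\rho_j>R$. Hence $\ell_j\ge(1-\alpha)\rho_j^\alpha\lambda_j\ge\frac12R^\alpha\lambda_j=(H+1)\lambda_j$, which is part 2.

Part 3 is trivial for $\rho_j\ge1$. The function $\alpha+(1-\alpha)\rho-\rho^{1-\alpha}$ and its derivative vanish at $1$, and its second derivative is at least $\alpha/2$ on $(0,1]$. So for $\rho_j<1$ we have $\ell_j-\lambda_j\ge\frac\alpha4\bar\lambda(1-\rho_j)^2$. We also have $\bar\lambda-\lambda_j\le\bar\lambda(1-\rho_j)$, and part 3 follows. ∎

### A.2 Agreement: Proof of Proposition 1

On layers $t,\dots,b$, define the policy

$$\mu^{t,b}=\frac12u+\frac1{2S}\sum_g\mathbb E_j\,\pi_j^g.$$

A path from layer $t$ to layer $b$ is **hidden** for $j$ if $\lambda_j^{t,b}(\tau)>W\mu^{t,b}(\tau)$. Here $W=W_0$ for $t=0$, and $W=W_1$ for $t>0$.

A **demand** for $(t,b)$ is a collection of numbers $c_j(s,g)\ge0$ that vanish unless $s$ is reachable at layer $t$ in model $j$. For every $j$ they must satisfy

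$$\sum_{s,g}c_j(s,g)V_j^{t,b}(s,g)\le1,\qquad\sum_sc_j(s,g)\le1/v\quad\text{for all }g.$$

The hidden mass of the demand is

$$\mathbb E_j\,\mathbb E_\xi\sum_{s,g}c_j(s,g)\sum_{\tau:\,\phi_j(x_b)=g}P_j(\tau\mid s,\xi)\,\lambda_j^{t,b}(\tau)\,\mathbf 1\{\tau\text{ is hidden for }j\},\tag{5}$$

where $\xi$ has the unconditional noise law of model $j$. Let $e(t,b)$ be the supremum of (5) over demands. Since $\lambda_j^{b,b}=\mu^{b,b}=1$, we have $e(b,b)=0$.

**Lemma 3.** *In a $\delta$-ambiguous ensemble, if $t<t'\le\min\{t+k,b\}$, then*

$$e(t,b)\le e(0,t)+\Big(1+\frac1H\Big)e(t',b)+4\theta S.$$

*Proof.* Fix a demand $c$ for $(t,b)$. Let $(B,W)$ be $(B_0,W_0)$ if $t=0$, and $(B_1,W_1)$ otherwise.

Split a path from layer $0$ to layer $b$ into a history $h$ ending at $x_t$ and a continuation $\tau$ starting at $x_t$. Write $\lambda_j=\lambda_j^{t,b}(\tau)$, and put

$$\langle f\rangle=\mathbb E_j\sum_{h,\tau}P_j(h\tau)f_j(h,\tau),\qquad\langle f\rangle_0=\mathbb E_j\sum_{h,\tau}\bar P(h\tau)f_j(h,\tau).$$

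Let $I_j$ indicate that $\tau$ is hidden for $j$. Let $I'_j$ indicate that the part of $\tau$ from layer $t'$ onward is hidden for $j$.

*Step 1: realize the demand by histories.* With $s=\phi_j(x_t)$, define

$$w_j(h,g)=\frac{c_j(s,g)}{V_j^t(s)}\,\lambda_j^{0,t}(h)\,\mathbf 1\{h\text{ is not hidden for }j\},$$

and set $w_j=0$ if $s$ is unreachable. Inside brackets, $g$ always stands for $\phi_j(x_b)$. We have $w_j(h,g)\le B\mu^{0,t}(h)$. For $t=0$ this uses $V_j^0(1)=1$ and $\lambda_j^{0,0}=\mu^{0,0}=1$.

Suppose first that the indicator in $w_j$ is omitted. By Lemma 1, for every $\xi$ the histories ending in $s$ then carry total weight exactly $c_j(s,g)$. So $\langle w\lambda I\rangle$ would equal (5).

The indicator can only reduce the weight at each $(s,g,\xi)$. By Lemma 1 again, the total mass it removes from $\langle w\lambda\rangle$ is the hidden mass of

$$\tilde c_j(1,s)=\frac{1}{V_j^t(s)}\sum_gc_j(s,g)V_j^{t,b}(s,g),$$

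where $\tilde c_j(1,s)=0$ for unreachable $s$. This is a demand for $(0,t)$, because $V_j^t(s)\ge v$ for reachable $s$. Therefore

$$\text{hidden mass of }c\;\le\;e(0,t)+\langle w\lambda I\rangle.\tag{6}$$

*Step 2: bound the mass that is hidden from layer $t'$ onward.* Let $\kappa_j^g(s,s')$ be the sum, over latent state-action sequences from $(t,s)$ to $(t',s')$, of

$$\prod_{l=t}^{t'-1}A^{-\alpha}\,\pi_j^g(a_l\mid s_l)^{1-\alpha}\,T_{j,l}(s_{l+1}\mid s_l,a_l).$$

This kernel does not depend on $\xi$. Its rows sum to at most $1$ by (4), and it satisfies $V_j^{t,b}(s,g)=\sum_{s'}\kappa_j^g(s,s')V_j^{t',b}(s',g)$. Hence $c'_j(s',g)=\sum_sc_j(s,g)\kappa_j^g(s,s')$ is a demand for $(t',b)$.

Replacing the indicator in (5) by $I'_j$ gives exactly the hidden mass of $c'$. The indicator in $w$ only removes weight, so $\langle w\lambda I'\rangle\le e(t',b)$.

We now make the weights positive. Put $w'_j=w_j+\theta\mu^{0,t}(h)$, so that $\theta\mu^{0,t}\le w'_j\le2B\mu^{0,t}$. By Lemma 1 the added term contributes at most $\theta S$ to $\langle w'\lambda\rangle$. Thus

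$$\langle w'\lambda I'\rangle\le e':=e(t',b)+\theta S.\tag{7}$$

*Step 3: mix the policies.* For each history $h$ and final observation $x$, define the policy

$$\sigma^{h,x}=\frac{\mathbb E_j\big[w'_j(h,\phi_j(x))\,\pi_j^{\phi_j(x)}\big]}{\mathbb E_j\big[w'_j(h,\phi_j(x))\big]}.$$

Apply Lemma 2 at each $(h,\tau)$ with the weights $w'_j$. It gives $\bar\lambda=u(\tau)^\alpha\sigma^{h,x_b}(\tau)^{1-\alpha}$ and numbers $\ell_j$. The bounds on $w'_j$ imply

$$\bar\lambda\le u+\frac{2B}\theta\sum_g\mathbb E_j\pi_j^g\le\frac{4BS}\theta\,\mu^{t,b}=\frac WR\,\mu^{t,b}.\tag{8}$$

So $w'_j\bar\lambda$ is at most $2BW$ times the policy $\mu^{0,t}\mu^{t,b}$, and (1) applies to it. Using Lemma 2(1), then (1), then Lemma 1 for each fixed $h$ and $\xi$, we get

$$\langle w'\ell\rangle_0=\langle w'\bar\lambda\rangle_0\le\langle w'\bar\lambda\rangle+\theta S\le\langle w'\lambda\rangle+\theta S.\tag{9}$$

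*Step 4: compare.* When $I'_j=0$, we have $\lambda_j^{t,b}\le\lambda_j^{t',b}\le W_1\mu^{t',b}$. Consider the policy that follows $\mu^{0,t}$, plays uniformly until layer $t'$, and then follows $\mu^{t',b}$. The function $w'_j\lambda_j(1-I'_j)$ is at most $2BA^kW_1$ times this policy. By (1) and (7),

$$\langle w'\lambda\rangle_0\ge\langle w'\lambda(1-I')\rangle_0\ge\langle w'\lambda\rangle-e'-\theta S.$$

Subtracting this from (9) gives $\langle w'(\ell-\lambda)\rangle_0\le e'+2\theta S$.

If $I_j=1$, then $\lambda_j>R\bar\lambda$ by (8), and Lemma 2(2) gives $\ell_j-\lambda_j\ge H\lambda_j$. Since $\ell_j\ge\lambda_j$ everywhere,

$$\langle w'\lambda I(1-I')\rangle_0\le\frac{e'+2\theta S}H.$$

This integrand is dominated by the same policy, so (1) applies to it too. Adding (7), we obtain

$$\langle w\lambda I\rangle\le e'+\frac{e'+2\theta S}H+\theta S\le\Big(1+\frac1H\Big)e(t',b)+4\theta S,$$

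where we used $H\ge2$. Together with (6), this proves the lemma. ∎

**Lemma 4.** *In a $\delta$-ambiguous ensemble, $e(0,b)\le F$ for every $b$.*

*Proof.* Let $m=\lceil b/k\rceil\le H$. Apply Lemma 3 to consecutive members of the sequence $0,\ b-(m-1)k,\ \dots,\ b-k,\ b$. Since $(1+1/H)^H\le3$ and $e(0,0)=e(b,b)=0$,

$$e(0,b)\le3\Big(4m\theta S+\sum_{i=1}^{m-1}e(0,b-ik)\Big).$$

We claim that $e(0,b)+4\theta S\le4^{m+1}\theta S$. This holds for $m=0$. Since $\lceil(b-ik)/k\rceil=m-i$, induction gives

$$e(0,b)+4\theta S\le4\theta S+3\sum_{i=0}^{m-1}4^{i+1}\theta S=4^{m+1}\theta S.$$

By the choice of $\theta$, this is at most $F$. ∎

We can now prove that the soft policies agree.

*Proof of Proposition 1.* Use the brackets of Lemma 3 on paths from layer $0$ to layer $b$. Write $\lambda_j=\lambda_j^{0,b}$ and $\bar\lambda=\bar\lambda^b$. Let $\ell_j$ be given by Lemma 2 with all weights equal to $1$. Put $M=\langle\lambda\rangle\le S$.

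Because $\bar\lambda$ does not depend on $j$, Lemma 2(1) and Lemma 1 give

$$\langle\ell\rangle_0=\langle\bar\lambda\rangle_0=\langle\bar\lambda\rangle\le M.$$

The numbers $c_j(1,g)=1/S$ form a demand. By Lemma 4, hidden paths therefore contribute at most $SF$ to $M$. Applying (1) to the other paths gives $\langle\lambda\rangle_0\ge M-2SF$. Since $\ell\ge\lambda$, we conclude that

$$\langle\ell-\lambda\rangle_0\le2SF,\qquad M-\langle\bar\lambda\rangle\le2SF.$$

By Lemma 2(3) and the Cauchy–Schwarz inequality,

$$\langle(\bar\lambda-\lambda)_+\rangle_0\le\sqrt{\tfrac4\alpha\,\langle\bar\lambda\rangle_0\,\langle\ell-\lambda\rangle_0}\le S\sqrt{8F/\alpha}.$$

We also have

$$\bar\lambda^b\le u+\sum_g\mathbb E_j\pi_j^g\le2S\mu^{0,b},\tag{10}$$

so (1) transfers the previous bound at a cost of at most $F$. Finally,

$$\langle|\lambda-\bar\lambda|\rangle=2\langle(\bar\lambda-\lambda)_+\rangle+M-\langle\bar\lambda\rangle\le2S\sqrt{8F/\alpha}+2F+2SF\le10S\sqrt{F/\alpha}.\qquad∎$$

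### A.3 Control: Proof of Proposition 2

We define $\hat\pi$ on layers $t=H-1,\dots,0$ in turn. Let $h$ be a history ending at layer $t$, and let $a$ be an action. Force the actions of $h$, play $a$, and follow $\hat\pi$ afterward. Let $q_j(h,a)$ be the probability, in model $j$, of seeing the observations of $h$ and the payoff $Y=1$. Put $\bar q=\mathbb E_jq_j$ and choose

$$\hat\pi(x)\in\arg\max_a\sum_{h:\,x_t=x}\bar\lambda^t(h)\,\bar q(h,a).\tag{11}$$

Fix a deterministic optimal latent policy for each model $j$. Let $d_j$ be its state distribution at layer $t$, and let $a_j(x)$ be its action at $\phi_j(x)$. Define

$$\omega_j(x)=\frac{d_j(\phi_j(x))}{V_j^t(\phi_j(x))}\le\frac1v,$$

with $\omega_j(x)=0$ if $\phi_j(x)$ is unreachable.

Consider two policies that start with the optimal policy and then switch to $\hat\pi$. One switches at layer $t+1$ and the other at layer $t$. Let $G_{j,t}$ be the value of the first minus the value of the second. These differences telescope, so $J_j^*-J_j(\hat\pi)=\sum_{t<H}G_{j,t}$. We claim that

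$$G_{j,t}=\sum_h\omega_j(x_t)\,\lambda_j^{0,t}(h)\,\big[q_j(h,a_j(x_t))-q_j(h,\hat\pi(x_t))\big].\tag{12}$$

To see this, condition on $\xi$. Rewards before layer $t$ cancel in the bracket, and $\hat\pi$ uses only the current observation. The bracket is therefore $P_j(h\mid1,\xi)$ times a function of $(s_t,\xi)$, namely the difference between the two actions' expected future rewards. By Lemma 1, the weights $\omega_j\lambda_j^{0,t}$ give the state $s_t$ mass $d_j(s_t)$ for every $\xi$. The optimal policy does the same, which proves (12).

We average (12) over $j$ and make two replacements.

First, we replace $\lambda_j^{0,t}$ by $\bar\lambda^t$. The bracket has absolute value at most $P_j(h)$. By Proposition 1, this changes the average by at most $10S\sqrt{F/\alpha}/v$.

Second, we replace $q_j$ by $\bar q$. By (10), the rule (1) applies with $W=2SA/v$ to the policy that follows $\mu^{0,t}$, plays one uniform action, and then follows $\hat\pi$. This changes the average by at most $F$.

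What remains is

$$\mathbb E_j\sum_x\omega_j(x)\sum_{h:\,x_t=x}\bar\lambda^t(h)\,\big[\bar q(h,a_j(x))-\bar q(h,\hat\pi(x))\big].$$

Every inner sum is at most zero by (11). Hence $\mathbb E_jG_{j,t}\le11S\sqrt{F/\alpha}/v=\varepsilon/H$. Summing over $t$ proves the proposition. ∎

### A.4 The Sample Bound: Proof of Theorem 1

Let $\delta$ be the tolerance of Appendix A.1 for accuracy $\varepsilon$ and reachability $\eta/2$. We construct a learner with expected suboptimality at most $3\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

**Models on a grid.** First consider the $(\eta/2)$-reachable models whose transition probabilities and mean rewards are multiples of $1/D$, for an integer $D$. The noise law remains arbitrary. The triple $j=(\phi,T,r)$ ranges over a finite set $\mathcal J$ with

$$\ln|\mathcal J|\le\ln|\Phi|+2S^2AH\ln(D+1).$$

Let $n=\lceil2\ln|\mathcal J|/(\varepsilon\delta^2)\rceil$.

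**A Bayesian learner.** Fix a finitely supported prior on these models. Before each episode, give $j$ its posterior law, and let $P_j$ be the posterior mean of the model conditional on $j$. Models with the same $j$ differ only in their noise laws. So $P_j$ is itself an $(\eta/2)$-reachable model with triple $j$, whose noise law is the corresponding mixture. This defines an ensemble.

If the ensemble is $\delta$-ambiguous, the learner stops and outputs the policy of Proposition 2. Values are linear in the noise law, and $J^*$ depends only on $j$. The posterior expected suboptimality is therefore at most $\varepsilon$.

Otherwise the learner runs a policy $\sigma$ that violates Definition 2. By Pinsker's and Jensen's inequalities, the information that this episode gives about $j$, conditional on the past, is

$$\mathbb E_j\,\mathrm{KL}\big(\sigma P_j\,\|\,\sigma\bar P\big)\ge\delta^2/2.$$

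By the chain rule, the expected total information is at most $\ln|\mathcal J|$. So the learner uses all $n$ episodes with probability at most $2\ln|\mathcal J|/(n\delta^2)\le\varepsilon$. In that case it outputs an arbitrary policy. Its expected suboptimality under the prior is at most $2\varepsilon$.

**Removing the prior.** There are finitely many deterministic learners that use $n$ episodes and output a map $\mathcal X\to[A]$. We have shown that, for every finitely supported prior, some mixture of them has expected suboptimality at most $2\varepsilon$. By the minimax theorem, a single mixture achieves $2\varepsilon$ in every model on the grid.

**Removing the grid.** Take any $\eta$-reachable model. Round its rewards and transition probabilities to multiples of $1/D$, keeping zero probabilities at zero, and keep its decoder and noise law. Under every policy, the law of an episode changes by at most $2HS/D$ in total variation. Choose $D$ so that

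$$\frac{2HS}D\le\min\Big\{\frac\eta2,\frac\varepsilon{n+2}\Big\}.$$

Since $n$ grows only logarithmically in $D$, this holds for some $D$ that is polynomial in $SAH/(\eta\varepsilon\delta)$ and $\ln(2|\Phi|)$.

The rounded model is then $(\eta/2)$-reachable and lies on the grid. Passing from it to the original model changes the law of the $n$ episodes by at most $2nHS/D$. It changes each of $J^*$ and $J(\hat\pi)$ by at most $2HS/D$. The expected suboptimality in the original model is therefore at most $3\varepsilon$. By (3), the number $n$ has the stated form. ∎
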